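\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\im}{Im}

\title{Three Growth Laws Govern the Sampled Spectrum of Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized graphons are used in graph signal processing to describe the spectra and filters of sparse graphs under node sampling. That description assumes a limit model, and it captures only eigenvalues comparable to the square root of the edge count. We remove both restrictions. Keep each node of an arbitrary finite weighted graph with probability $p$. We prove that, outside a set of rates covering at most $\mathrm{poly}(1/\epsilon)$ octaves, the expected spectrum of the sample is a sum of three explicit parts, up to a fraction $\epsilon$ of its energy. Their eigenvalues scale as $p$, $\sqrt p$ and $1$. The first part is the spectrum of a low-rank matrix. The second is a Wigner-type law, although the graph is deterministic. The third comes from isolated edges. The bound does not depend on the size or the degrees of the graph, and $\Omega(1/\epsilon)$ exceptional octaves can occur. Lipschitz filters split in the same way. As an application, we find the spectrum of every integrable graphex process, including its star and dust components.
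\end{abstract}

\section{Introduction}

A common way to process signals on a large network is to work on a randomly sampled subgraph. One then needs to know how graph frequencies and filters change with the size of the sample. Graph limits answer this question within particular models. Classical graphons describe dense graphs \cite{Rui21}, and graphings describe graphs of bounded degree \cite{Rod22}.

Ji, Jian and Tay \cite{Ji23} develop an answer for sparse graphs, based on the generalized graphons of \cite{Bor18}. For graphs sampled from a generalized graphon $W$, they show that each eigenvalue of fixed index, divided by $\sqrt{2|E|}$, converges. They then sample nodes from a real network and ask which of the three models best fits the growth of its eigenvalues. They leave open the extension to graphexes \cite{Vei15,Bor19}, which have additional star and dust components.

Their experiment raises a question that does not refer to any model: \emph{what can the spectrum of a node sample of a given graph look like, and how can it grow with the sampling rate?} A real network need not be close to any of the three limit objects. Even when it is, eigenvalues of fixed index give a partial answer. Call the sum of the squared eigenvalues the \emph{energy}. For a simple graph it equals $2|E|$, and the limits in \cite[Corollary 4]{Ji23} account for only the fraction $\|W\|_2^2/\|W\|_1$ of it.

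\begin{Example}\label{eg:three}
Take the disjoint union of a clique on $n$ nodes, $n$ stars with $n$ leaves each, and $n^2$ isolated edges. Keep each node with probability $p\gg1/n$. The clique gives one eigenvalue close to $pn$. The stars give about $pn$ pairs close to $\pm\sqrt{pn}$. The isolated edges give about $(pn)^2$ pairs $\pm1$. These groups carry about $1/5$, $2/5$ and $2/5$ of the energy. Only the first survives division by the square root of the edge count.
\end{Example}

We show that the three behaviors in this example are the only ones, for every graph, away from a bounded number of transition rates.

Earlier results on sampled spectra are of two kinds. Those of the first kind identify the spectrum under a structural assumption: a fixed square-integrable kernel \cite{Kol00}, independent edges \cite{Zhu20}, an inner-product kernel \cite{Che13}, or an incoherent tight frame \cite{Mag21,Kun23}. Those of the second kind hold for general matrices but do not identify the bulk of the spectrum. Sampling algorithms estimate eigenvalues to within $\epsilon\|A\|_F$ \cite{Bha21,Swa24,Men26}, which separates at most $\epsilon^{-2}$ of them from zero. Chatterjee and Ledoux \cite{Cha09} show that most large principal submatrices of a given size have nearly the same spectral distribution, without determining it. To our knowledge, no formula valid for all graphs has been given.

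The paper makes the following contributions.
\begin{itemize}
\item We decompose any weighted graph into graphon, noise and dust components by a variational principle.
\item We prove that these components give the spectrum of a node sample at all frequency scales at once. The exceptional rates cover $\mathrm{poly}(1/\epsilon)$ octaves, uniformly over all graphs, and a polynomial dependence is necessary.
\item We show that every Lipschitz filter on the sample splits accordingly, and that its graphon part is the restriction of a deterministic filter.
\item We determine the spectrum of graphex processes, which answers the spectral part of the question left open in \cite{Ji23}.
\end{itemize}
The choice of good rates adapts the energy increment argument behind strong regularity lemmas \cite{Lov07,Sze10}. The noise is analyzed with Schur complements and the quadratic vector equation of random matrix theory \cite{Aja19}. The main difficulties are that only the nodes are random, and that the degrees may range over arbitrarily many scales.

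Section~\ref{sec:comp} defines the three components. Section~\ref{sec:spec} states the results on spectra, and Section~\ref{sec:filt} the result on filters. Section~\ref{sec:gex} treats graphexes and the implications for large networks, and Section~\ref{sec:con} concludes. The Appendix contains the proofs.

\emph{Notations}. For a matrix $X$, we write $\|X\|$, $\|X\|_F$, $\|X\|_1$ and $\|X\|_4$ for the operator, Frobenius, nuclear and Schatten-$4$ norms. For functions, $\|\cdot\|_1$ and $\|\cdot\|_2$ are Lebesgue norms. The standard basis vectors are $e_i$. An octave is an interval $(a,2a)$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

\section{Node sampling and the three components}\label{sec:comp}

A graph is given by a real symmetric $N\times N$ matrix $A$ with zero diagonal and no zero row. Weights may have either sign, so normalized adjacency matrices are included. Put
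\[
d_i=\sum_jA_{ij}^2,\qquad d_{ij}=\max(d_i,d_j),\qquad \cE=\sum_id_i=\|A\|_F^2 .
\]
For a simple graph, $d_i$ is the degree and $\cE=2|E|$. For a matrix $X$, let $X_{\le s}$ keep the entries with $d_{ij}\le s$ and set the others to zero.

\begin{Definition}
The \emph{sample at rate $p$} is a set $S$ that contains each node independently with probability $p$. Let $P$ be the coordinate projection onto $S$, and write $X_S=PXP$. The \emph{expected spectrum} is the measure $\mu_p$ on $\mathbb R\setminus\{0\}$ given by $\int f\ud\mu_p=\E\tr f(A_S)$ whenever $f(0)=0$.
\end{Definition}

The expected energy of the sample is $p^2\cE$. We compare spectra with a version of Zolotarev's ideal metric of order two.

\begin{Definition}
Let $\cF$ be the set of $f\in C^2(\mathbb R)$ with $f(0)=f'(0)=0$ and $|f''|\le1$. For measures on $\mathbb R\setminus\{0\}$ with finite second moments, put
\[
\zeta(\mu,\nu)=\sup_{f\in\cF}\Big|\int f\ud\mu-\int f\ud\nu\Big| .
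\]
\end{Definition}

The class $\cF$ is invariant under $f\mapsto\sigma^2f(\cdot/\sigma)$. An error $\epsilon p^2\cE$ in $\zeta$ therefore determines smoothed eigenvalue counts at every scale $\sigma$ to within $O(\epsilon p^2\cE/\sigma^2)$. For comparison, the expected number of eigenvalues of size at least $\sigma$ is at most $p^2\cE/\sigma^2$. The generalized graphon theory concerns the scale $\sigma=p\sqrt\cE$, and the graphing theory concerns $\sigma=1$.

\begin{Definition}\label{def:comp}
Let $P_{>s}$ be the coordinate projection onto $\{i:d_i>s\}$. The \emph{weighted rank} of a matrix $L$ is
\[
r(L)=\int_0^\infty\rank(P_{>s}L)\ud s .
\]
The \emph{graphon component} $L_p$ is any symmetric matrix attaining
\[
J(p)=\min_{L=L^\top}\ \|A-L\|_F^2+r(L)/p .
\]
A position $(i,j)$ is \emph{$p$-dust} if $A_{ij}^2>p\,d_{ij}$. The \emph{dust component} $D_p$ is the restriction of $A$ to these positions. The \emph{noise component} $Z_p$ is $A-L_p$ with its diagonal and its $p$-dust positions set to zero.
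\end{Definition}

The function $r$ is subadditive. It is also lower semicontinuous, so the minimum exists. The minimizer has the following properties.

\begin{Lemma}\label{lem:min}
Let $L=L_p$, and let $Q$ be the orthogonal projection onto its range.
\begin{itemize}
\item[(a)] $\sum_id_iQ_{ii}\le r(L)\le2p\,(J(p)-J(2p))$.
\item[(b)] $\|Le_i\|^2+\|(A-L)e_i\|^2=d_i$ and $L_{ij}^2\le Q_{ii}d_j$ for all $i,j$.
\item[(c)] $\|(A-L)_{\le s}\|^2\le s/p$ for all $s>0$.
\item[(d)] $\|L_p-L_{p'}\|_F^2\le4(J(p')-J(2p))$ for all $p'\le p$.
\end{itemize}
\end{Lemma}

\begin{Example}\label{eg:reg}
Suppose that every connected component of the graph is regular. Then $L_p$ can be obtained by keeping, in each component of degree $d$, the eigenvalues with $|\lambda|>\sqrt{d/p}$. Indeed, the first inequality in (a) holds for every symmetric $L$, so the objective is at least $\cE-\tr Q(A^2-\diag(d_i)/p)$. The thresholded matrix attains the smallest value of this bound. It is the only minimizer if no eigenvalue lies on its threshold.
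\end{Example}

For a symmetric $Z$ with zero diagonal and $\im z>0$, consider the \emph{quadratic vector equation}
\begin{equation}\label{eq:qve}
-\frac1{m_i(z)}=z+\sum_jZ_{ij}^2\,m_j(z),\qquad \im m_i(z)>0 .
\end{equation}
It has a unique solution. Moreover, $m_i(z)=\int(\lambda-z)^{-1}\ud\rho_i$ for a symmetric probability measure $\rho_i$ supported in $|\lambda|\le2\max_j\|Ze_j\|$ \cite{Hel07,Aja19}. Put $\rho_Z=\sum_i\rho_i$. This is the spectrum associated with independent entries of variances $Z_{ij}^2$.

\begin{Definition}
The \emph{three-part law} $\nu_p[L,Z,D]$ is defined by
\begin{equation}\label{eq:law}
\int f\ud\nu_p[L,Z,D]=\tr f(pL)+p\int f(\sqrt p\,\lambda)\ud\rho_Z(\lambda)+p^2\sum_{i<j}\big(f(D_{ij})+f(-D_{ij})\big).
\end{equation}
\end{Definition}

Table~\ref{tab:three} compares the three terms.

\begin{table}[!htb]
\centering
\caption{The three components. Here $E_S$ is the edge set of the sample.}
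\label{tab:three}
\begin{tabular}{rccc}
\toprule
& Graphon & Noise & Dust\\
\midrule
Matrix & $L$ & $Z$ & $D$\\
Size of eigenvalues & $\propto p$ & $\propto\sqrt p$ & constant\\
Number of eigenvalues & constant & $\propto p$ & $\propto p^2$\\
Growth with the edge count & $|E_S|^{1/2}$ & $|E_S|^{1/4}$ & $1$\\
Graphex counterpart & $W$ & $W(1-W)$ and stars & isolated edges\\
\bottomrule
\end{tabular}
\end{table}

\section{The spectrum of a sample}\label{sec:spec}

Both $J(p)$ and $\|D_p\|_F^2$ are non-increasing in $p$ and lie in $[0,\cE]$. Hence
\[
\Theta(p)=\big(J(p)+\|D_p\|_F^2\big)/\cE
\]
is non-increasing with values in $[0,2]$. For $0<\gamma\le1/2$, call a rate $p\le\gamma$ \emph{$\gamma$-stable} if $\Theta(\gamma p)-\Theta(p/\gamma)\le\gamma$.

\begin{Theorem}\label{thm:stable}
For every graph and every $\gamma$-stable rate $p$,
\[
\zeta\big(\mu_p,\nu_p[L_p,Z_p,D_p]\big)\le C\gamma^c\,p^2\cE .
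\]
\end{Theorem}

A bounded monotone function can drop only a bounded number of times, and the components barely change between drops. This leads to our main result, which makes no assumption on the graph.

\begin{Theorem}\label{thm:main}
For every $0<\epsilon\le1/2$ there is $K\le\epsilon^{-C}$ with the following property. Every graph has transition rates
\[
1=p_0>p_1>\dots>p_k>p_{k+1}=0,\qquad k\le K,
\]
such that for each $j$ and all $p,p^*\in(Kp_{j+1},\,p_j/K)$,
\[
\zeta\big(\mu_p,\nu_p[L_{p^*},Z_{p^*},D_{p^*}]\big)\le\epsilon\,p^2\cE .
\]
\end{Theorem}

On each of these intervals one fixed triple of matrices describes all samples, and the eigenvalues follow the growth laws of Table~\ref{tab:three}. The excluded rates have a total length of at most $(2K+1)\log_2K$ octaves, however large the graph is.

\begin{Example}
Consider any simple vertex-transitive graph of degree $d$, and let $p>1/d$. There is no dust. With $L_p$ as in Example~\ref{eg:reg}, all rows of $Z_p$ have the same squared norm $v$, so each $\rho_i$ is the semicircle law of variance $v$. At every non-exceptional rate, the sampled spectrum thus consists, up to the stated error, of the eigenvalues $p\lambda$ with $|\lambda|>\sqrt{d/p}$ and a semicircle of mass $pN$ and variance $pv$. This holds whatever the shape of the spectrum of $A$.
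\end{Example}

Exceptional rates cannot be avoided, and their number must grow polynomially in $1/\epsilon$.

\begin{Proposition}\label{prop:lower}
For every $k\ge1$ there are a simple graph and $k$ disjoint octaves on which $\zeta(\mu_p,\nu_p[L_p,Z_p,D_p])\ge c\,p^2\cE/k$.
\end{Proposition}

The theorems concern expectations because even the edge count of a sample need not concentrate, as a single star shows. This is the only obstruction.

\begin{Proposition}\label{prop:var}
For every graph, rate and $f\in\cF$, we have $\var(\tr f(A_S))\le\frac12\var(\|A_S\|_F^2)$.
\end{Proposition}

\section{Filters on a sample}\label{sec:filt}

As in \cite{Ji23}, we consider filters $h$ with $h(0)=0$. The squared Frobenius norm of a filter is its mean output energy on a white input signal.

\begin{Theorem}\label{thm:filter}
For every graph, every $\gamma$-stable rate $p$, and every $1$-Lipschitz $h:\mathbb R\to\mathbb R$ with $h(0)=0$,
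\[
\E\Big\|h(A_S)-\frac1p\big[h(pL_p)\big]_S-h\big((Z_p)_S\big)-h\big((D_p)_S\big)\Big\|_F^2\le C\gamma^c\,p^2\cE .
\]
\end{Theorem}

The first subtracted term is the restriction to $S$ of a deterministic matrix. It is the model-free counterpart of the filter limit in \cite[Theorem 4]{Ji23}. The other two terms are filtered separately from it, even when the components share nodes and frequency bands.

\section{Graphexes and large networks}\label{sec:gex}

For a given family of graphs, the next lemma identifies the graphon component and a range of rates on which $J$ is nearly constant.

\begin{Lemma}\label{lem:rec}
Suppose that $A=L+R$ with $L$ symmetric, $r(L)\le p_-\cE$, and $\|R_{\le s}\|^2\le s/p_+$ for all $s>0$. Then for $p\ge p_-$,
\[
\|L_p-L\|_F^2+\big|J(p)-\|R\|_F^2\big|\le C\,(p_-/p+p/p_+)\,\cE .
\]
\end{Lemma}

An \emph{integrable graphex} \cite{Vei15,Bor19} consists of a symmetric integrable $W:\mathbb R_+^2\to[0,1]$, an integrable $\Upsilon:\mathbb R_+\to\mathbb R_+$, and a number $\iota\ge0$. Its random graph $G_T$ has a core node at each point of a Poisson process of rate $T$ on $\mathbb R_+$. Core nodes $x,y$ are joined independently with probability $W(x,y)$. Each core node $x$ receives a Poisson number of leaves with mean $T\Upsilon(x)$. Finally, a Poisson number of isolated edges with mean $T^2\iota$ is added. Let $\lambda_t$ be the eigenvalues of the integral operator with kernel $W$.

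\begin{Corollary}\label{cor:gex}
For every integrable graphex there is a symmetric measure $\rho$ on $\mathbb R\setminus\{0\}$ with $\int\lambda^2\ud\rho=\|W(1-W)\|_1+2\|\Upsilon\|_1$ such that, uniformly in $f\in\cF$ as $T\to\infty$,
\begin{equation}\label{eq:gex}
\E\tr f(A_{G_T})=\sum_tf(T\lambda_t)+T\int f(\sqrt T\lambda)\ud\rho+T^2\iota\,\big(f(1)+f(-1)\big)+o(T^2).
\end{equation}
If $W$ and $\Upsilon$ are step functions of bounded support, then $\rho$ is determined by
\begin{align}
-\frac1{m(x)}&=z-\frac{\Upsilon(x)}z+\int W(x,y)\big(1-W(x,y)\big)m(y)\ud y,\qquad\im m(x)>0,\label{eq:gq}\\
\int\frac{\lambda^2\ud\rho}{\lambda-z}&=\int\Big(z+\big(z^2+\Upsilon(x)\big)m(x)\Big)\ud x .\label{eq:gs}
\end{align}
In general, $\rho$ is the $\zeta$-limit of these measures along $L^1$ approximations by step functions.
\end{Corollary}

Stars therefore do not form a frequency band of their own. They merge with the edge randomness of the graphon at frequencies of order $|E|^{1/4}$.

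The experiment in \cite[Section VII]{Ji23} selects one growth law for a network. Our results show that up to three laws can coexist in one network, each with its own share of the energy. One of them, $|E|^{1/4}$, is not among the candidates fitted there. When two shares are substantial, no single rescaling of the adjacency matrix keeps both sets of frequencies fixed as the sample grows.

\section{Conclusion}\label{sec:con}

Away from a bounded number of transition rates, node samples of every graph have the spectral structure of a graphex process: a low-rank part, a Wigner-type part, and isolated edges. Filters respect this decomposition.

We have not determined the optimal exponent in Theorem~\ref{thm:main}, and our constants are too large for numerical use. The errors are relative to the total energy, so they do not locate individual eigenvalues that carry a negligible share of it. Computing $L_p$ efficiently for irregular graphs, and extending Theorem~\ref{thm:filter} to nonlinear networks, remain open.

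\appendices
\section{Proofs of theoretical results}

\subsection{Standard facts}

Put $q=1-p$ and $\chi_i=1_{i\in S}$. For symmetric $X,X'$, any matrix $U$, $f\in\cF$ and $1$-Lipschitz $h$,
\begin{align}
|\tr f(X)-\tr f(X')|&\le(\|X\|_F+\|X'\|_F)\,\|X-X'\|_F,\label{eq:b1}\\
\|h(X)U-Uh(X')\|_F&\le\|XU-UX'\|_F,\label{eq:b2}\\
\E\|X_S\|_F^2&=p^2\|X\|_F^2+pq\textstyle\sum_iX_{ii}^2 .\label{eq:b3}
\end{align}
The first follows by differentiating along a segment, and the second by writing $U$ in the eigenbases of $X$ and $X'$.

For a function $F$ of $S$, let $F^{-k}=F(S\setminus\{k\})$ and $\partial_kF=F(S\cup\{k\})-F^{-k}$. The Efron--Stein inequality reads $\var F\le pq\sum_k\E|\partial_kF|^2$. If $F$ does not depend on $\chi_k$, then
\begin{equation}\label{eq:swap}
\E[\chi_kF]=p\,\E F=(p/q)\,\E[(1-\chi_k)F].
\end{equation}

For a symmetric $Z$ with zero diagonal, let $\mathcal G_t(Z)$ be the $Nt\times Nt$ matrix with entries $t^{-1/2}Z_{ij}\xi_{(i,a),(j,b)}$. Here the $\xi$ are standard Gaussians, independent up to symmetry. By the moment theorem for variance profiles \cite{Shl96,Zhu20},
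\begin{equation}\label{eq:gauss}
\int f\ud\rho_Z=\lim_{t\to\infty}t^{-1}\E\tr f(\mathcal G_t(Z))
\end{equation}
for continuous $f$ of polynomial growth. The second and fourth moments of $\rho_Z$ are $\|Z\|_F^2$ and $2\sum_i\|Ze_i\|^4$. Since $\mathcal G_t$ is linear in $Z$, \eqref{eq:b1} gives, for matrices of Frobenius norm at most $C\sqrt\cE$,
\begin{equation}\label{eq:cont}
\zeta(\nu_p[L,Z,D],\nu_p[L',Z',D'])\le Cp^2\sqrt\cE\,\big(\|L-L'\|_F+\|Z-Z'\|_F+\|D-D'\|_F\big).
\end{equation}

For $k\in\mathbb Z$, put $V_k=\{i:4^{k-1}<d_i\le4^k\}$ and $\sigma_k=2^k\sqrt p$. The \emph{layers} $X^{(k)}=X_{\le4^k}-X_{\le4^{k-1}}$ have disjoint supports and sum to $X$. Every nonzero entry of $X^{(k)}$ lies in a row or column indexed by $V_k$.

\subsection{The graphon component}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:min}]
(a) We have $\sum_id_iQ_{ii}=\int\tr(P_{>s}QP_{>s})\ud s\le r(L)$. Using $L$ as a competitor at rate $2p$ gives $J(2p)\le J(p)-r(L)/(2p)$.

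(b) For $t>-1$, the matrix $(I+te_ie_i^\top)L(I+te_ie_i^\top)$ has the same weighted rank as $L$. Differentiating the objective at $t=0$ shows that $Le_i\perp(A-L)e_i$. The entry bound follows from $L_{ij}=\langle Qe_i,Le_j\rangle$.

(c) Let $x$ be a unit vector supported on $\{i:d_i\le s\}$, and let $a=x^\top(A-L)x$. Adding $axx^\top$ to $L$ lowers the squared error by $a^2$ and raises the weighted rank by at most $s$. Hence $a^2\le s/p$.

(d) Use $(L_p+L_{p'})/2$ as a competitor at rate $2p$. By the parallelogram law and subadditivity,
\[
J(2p)\le\tfrac12\big(J(p)+J(p')\big)-\tfrac14\|L_p-L_{p'}\|_F^2 .
\]
Finally, $J(p)\le J(p')$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:rec}]
Let $X=L_p-L$. As $J(p)\le\cE$, we have $r(X)\le2p\cE$. Also $\rank X^{(k)}\le2\rank(P_{>4^{k-1}}X)$, so $\sum_k4^k\rank X^{(k)}\le Cr(X)$. Therefore
\[
|\tr RX|\le\sum_k\|R^{(k)}\|\,(\rank X^{(k)})^{1/2}\|X^{(k)}\|_F\le C(p\cE/p_+)^{1/2}\|X\|_F .
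\]
The claim follows from
\[
\|R\|_F^2+\tfrac12\|X\|_F^2-C\frac p{p_+}\cE\le\|R-X\|_F^2\le J(p)\le\|R\|_F^2+\frac{p_-}p\cE .
\]
\end{IEEEproof}

\subsection{The noise component}

We first record the stability of \eqref{eq:qve}. Write $\eta=\im z>0$ and $\varphi(a)=-1/(z+a)$.

\begin{Lemma}\label{lem:stab}
Let $B$ be symmetric with non-negative entries and row sums at most $1$. Let $m_i=\varphi((Bm)_i)$ with $\im m_i>0$. Suppose that $\im g_i\ge0$, $|g_i|\le1/\eta$ and $g_i=\varphi((Bg)_i)+\theta_i$. Then
\[
\sum_i|g_i-m_i|\le C(1+|z|+1/\eta)^4\sum_i|\theta_i| .
\]
\end{Lemma}

\begin{IEEEproof}
Put $\tilde m=g-\theta$ and $u_i=|\tilde m_i-m_i|$. Then $u_i\le|m_i\tilde m_i|\,(B(u+|\theta|))_i$. Let $a_i=(\im m_i\im\tilde m_i)^{1/2}$ and $a_i'=(\im m_i\im g_i)^{1/2}$. Taking imaginary parts and using Cauchy--Schwarz,
\[
\frac{a_i}{|m_i\tilde m_i|}=\big(\eta+(B\im m)_i\big)^{1/2}\big(\eta+(B\im g)_i\big)^{1/2}\ge\eta+(Ba')_i .
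\]
Hence $(\eta+(Ba')_i)u_i\le a_i(B(u+|\theta|))_i$. Summing and using the symmetry of $B$,
\[
\eta\sum_iu_i\le\langle a-a',Bu\rangle+\langle a,B|\theta|\rangle .
\]
Here $a_i\le1/\eta$ and $(Bu)_i\le2/\eta$. Since $\im\tilde m_i\ge\eta(|z|+1/\eta)^{-2}$, we also have $|a_i-a_i'|\le(\im m_i/\im\tilde m_i)^{1/2}|\theta_i|\le\eta^{-1}(|z|+1/\eta)|\theta_i|$. The claim follows.
\end{IEEEproof}

The next lemma is the core of the argument. It shows that node sampling alone produces a Wigner-type law, provided that the entries and the Schatten-$4$ norm are small. Write
\[
\operatorname{err}(Y,f)=\Big|\E\tr f(Y_S)-p\int f(\sqrt p\,\lambda)\ud\rho_Y\Big| .
\]

\begin{Lemma}\label{lem:one}
Let $p\le\delta\le\eta/2\le1/2$. Let $Y$ be symmetric with zero diagonal, $|Y_{ij}|\le\delta$ and $p\|Ye_i\|^2\le1$. Let $f(\lambda)=\lambda^2\psi(\lambda)$, where $\psi$ is $1$-Lipschitz and supported in $[-2,2]$. Then
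\[
\operatorname{err}(Y,f)\le C\sqrt\eta\,\|pY\|_F^2+C\eta^{-C}\Xi,\qquad \Xi=\delta\|pY\|_F^2+\|pY\|_F\|pY\|_4^2 .
\]
\end{Lemma}

\begin{IEEEproof}
Fix $z$ with $\im z=\eta$ and $|z|\le3$. Write $a\lesssim b$ for $a\le C\eta^{-C}b$. Let $\Gamma$ be the resolvent at $z$ of the $S\times S$ submatrix of $Y$, extended by zeros. Put $y_k=Ye_k$ and $g_k=\varphi(y_k^\top\Gamma^{-k}y_k)$. Then $|g_k|\le1/\eta$, and $g_k$ does not depend on $\chi_k$. For $k\in S$, the Schur complement and Ward identities give
\begin{equation}\label{eq:schur}
\Gamma e_k=g_k(e_k-\Gamma^{-k}y_k),\qquad\partial_k\Gamma=\frac{\Gamma e_ke_k^\top\Gamma}{g_k},\qquad\|\Gamma e_k\|^2=\frac{\im g_k}\eta .
\end{equation}
In particular, $\sum_j|\partial_k\Gamma_{jj}|\le\|\partial_k\Gamma\|_1\le1/\eta$.

\emph{Step 1: total influence.} Fix a real vector $x$, and put $u=\Gamma x$ and $w=p\|x\|^2$. Then $\E\|u\|^2\le w/\eta^2$. Let $H=\E\sum_{k\in S}|u_k|^2/|g_k|$. By \eqref{eq:schur}, $\E\sum_{k\in S}\|\partial_ku\|^2\le H/\eta$.

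For $j\in S$ we have $u=u^{-j}+\partial_ju$. By \eqref{eq:swap}, $\E[\chi_j|u_k^{-j}|^2]\le2p\,\E|u_k|^2$. Thus
\[
\E\sum_k\sum_{j\in S}Y_{kj}^2|u_k|^2\le4\,\E\|u\|^2+2\delta^2H/\eta .
\]
Since $1/|g_k|\le3+\eta^{-1}\sum_{j\in S}Y_{kj}^2$, we get $H\le(3+4/\eta)w/\eta^2+2\delta^2\eta^{-2}H$. As $\delta\le\eta/2$, it follows that $H\lesssim w$. For $x=e_j$, the summands of $H$ are $|\partial_k\Gamma_{jj}|$. We have shown
\begin{equation}\label{eq:infl}
\E\sum_{k\in S}\|\partial_ku\|^2\lesssim w,\qquad\E\sum_{k\in S}|\partial_k\Gamma_{jj}|\lesssim p .
\end{equation}

\emph{Step 2: quadratic forms.} Assume now that $|x_j|\le\delta$ for all $j$. Let $t_j=g_j\,y_j^\top\Gamma^{-j}x$, which does not depend on $\chi_j$. For $j\in S$, \eqref{eq:schur} gives $u_j=x_j\Gamma_{jj}-t_j$. Using $\chi_j=(\chi_j-p)/q+(p/q)(1-\chi_j)$, we obtain $x^\top\Gamma x=F-T_1-T_2-T_3$, where
\begin{align*}
F&=\sum_jx_j^2\Gamma_{jj},& T_2&=\frac pq\sum_{k\in S}\sum_{j\notin S}u_kY_{kj}x_j\,\partial_kg_j,\\
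T_1&=\frac1q\sum_j(\chi_j-p)x_jt_j,& T_3&=\frac pq\sum_{k\in S}\sum_{j\notin S}u_kY_{kj}x_j\,g_j^{-k}.
\end{align*}

We have $|\partial_kF|\le\sum_jx_j^2|\partial_k\Gamma_{jj}|\le\delta^2/\eta$. By Efron--Stein and \eqref{eq:infl}, $\var F\lesssim\delta^2w$.

The term $T_1$ has mean zero. For $j\ne k$,
\[
\E\big[(\chi_j-p)(\chi_k-p)t_j\overline{t_k}\big]=(pq)^2\,\E\big[\partial_kt_j\,\overline{\partial_jt_k}\big].
\]
Using $t_j=x_j\Gamma_{jj}-u_j$ on $S$ together with \eqref{eq:infl}, we find
\[
\E|T_1|^2\le2\delta^2\,\E\Big[\sum_{j\in S}|t_j|^2+\sum_{j,k\in S,\,j\ne k}|\partial_kt_j|^2\Big]\lesssim\delta^2w .
\]

For $T_2$, apply \eqref{eq:swap} to the variable $\chi_j$, and then use $|u_k^{-j}|\le|u_k|+|\partial_ju_k|$. By Cauchy--Schwarz and \eqref{eq:infl},
\begin{align*}
\E|T_2|&\le\delta\,\E\sum_{j,k\in S}|x_j|\,(|u_k|+|\partial_ju_k|)\,|\partial_k\Gamma_{jj}|\\
&\le\delta\Big(\E\sum_{j,k\in S}x_j^2|\partial_k\Gamma_{jj}|\Big)^{1/2}\Big(\frac2\eta\,\E\Big[\|u\|^2+\sum_{j\in S}\|\partial_ju\|^2\Big]\Big)^{1/2}\lesssim\delta w .
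\end{align*}

Finally, let $\Delta=\diag((1-\chi_j)g_j)$ and $b=(p/q)Y\Delta x$. Since $Y_{kk}=0$, we have $T_3=\sum_{k\in S}u_kb_k^{-k}$. By \eqref{eq:swap}, $\E\sum_{k\in S}|b_k^{-k}|^2\le2p\,\E\|b\|^2$. Hence
\[
\E|T_3|\lesssim\big(w\,p^3\,\E\|Y\Delta x\|^2\big)^{1/2}.
\]

\emph{Step 3: the approximate equation.} Take $x=y_i$, and put $w_i=p\|y_i\|^2$, $\bar g_j=\E g_j$ and $B_{ij}=pY_{ij}^2$. Then $\E F=(B\bar g)_i$. By Step 2, $y_i^\top\Gamma y_i=(B\bar g)_i+a+a'$, where $a=F-\E F-T_1$ is centered and $a'=-T_2-T_3$.

On the closed upper half-plane, $|\varphi'|+|\varphi''|\lesssim1$. The first-order Taylor remainder of $\varphi$ at $(B\bar g)_i$ is therefore $\lesssim\min(|a+a'|^2,|a+a'|)\le4|a|^2+2|a'|$. Thus
\[
\big|\E\varphi(y_i^\top\Gamma y_i)-\varphi((B\bar g)_i)\big|\lesssim\E|a|^2+\E|a'| .
\]
Also $|\E\varphi(y_i^\top\Gamma y_i)-\bar g_i|\le p\eta^{-3}\E\|Py_i\|^2\lesssim\delta w_i$. So $\theta_i=\bar g_i-\varphi((B\bar g)_i)$ satisfies
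\[
|\theta_i|\lesssim\delta w_i+\big(w_i\,p^3\,\E\|Y\Delta y_i\|^2\big)^{1/2}.
\]
Now $p\sum_iw_i=\|pY\|_F^2$, and $\sum_i\|Y\Delta y_i\|^2=\|Y\Delta Y\|_F^2\le\eta^{-2}\|Y\|_4^4$. Hence $p\sum_i|\theta_i|\lesssim\Xi$. By Lemma~\ref{lem:stab}, $|\E\tr\Gamma-p\sum_im_i|\lesssim\Xi$, where $m$ solves \eqref{eq:qve} for $\sqrt p\,Y$.

\emph{Step 4: smoothing.} Let $\mu$ be the expected eigenvalue counting measure of the $S\times S$ submatrix, including zero eigenvalues, and let $\nu=p\rho_{\sqrt pY}$. Both have mass $pN$, first moment $0$ and second moment $\|pY\|_F^2$. The Stieltjes transforms of $\lambda^2\mu$ and $\lambda^2\nu$ therefore differ by $z^2(\E\tr\Gamma-p\sum_im_i)$.

Let $\psi_\eta$ be the convolution of $\psi$ with the Poisson kernel of width $\eta$. Integrating the imaginary part of this difference against $\psi(\operatorname{Re}z)/\pi$ gives $|\int\lambda^2\psi_\eta\ud(\mu-\nu)|\lesssim\Xi$. Since $\|\psi-\psi_\eta\|_\infty\le C\sqrt\eta$, the lemma follows.
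\end{IEEEproof}

We now allow arbitrarily many degree scales.

\begin{Lemma}\label{lem:multi}
Let $p\le\delta$. Let $Y$ be symmetric with zero diagonal, and suppose that
\[
\|Ye_i\|^2\le d_i,\qquad|Y_{ij}|\le\delta\sqrt{pd_{ij}},\qquad\sum_k\sigma_k^{-2}\|pY^{(k)}\|_4^4\le\delta^2p^2\cE .
\]
Then $\operatorname{err}(Y,f)\le C\delta^cp^2\cE$ for all $f\in\cF$.
\end{Lemma}

\begin{IEEEproof}
We may assume that $\delta$ is small. By a smooth dyadic partition of unity, $f=\sum_{l\in\mathbb Z}f_l$, where $f_l$ is supported in $\sigma_l/2\le|\lambda|\le2\sigma_l$, $|f_l|\le C\sigma_l^2$ and $|f_l'|\le C\sigma_l$. Fix an integer $n\ge1$. Write $Y=Y_l^-+Y_l^0+Y_l^+$, where the three terms collect the layers with $k<l-7n$, with $l-7n\le k\le l+n$, and with $k>l+n$.

\emph{High layers.} By interlacing, a perturbation of rank $j$ changes $\tr f_l$ by at most $j\|f_l'\|_1\le Cj\sigma_l^2$. The expected rank of $(Y_l^+)_S$ is at most $2p\,|\{i:d_i>4^{l+n}\}|$. Summed over $l$, the cost of deleting $Y_l^+$ is at most $C4^{-n}p^2\cE$.

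\emph{Low layers.} Let $\alpha_k^4=\E\|(Y^{(k)})_S\|_4^4$. Sorting closed walks of length four by their number of distinct nodes gives
\[
\alpha_k^4\le\|pY^{(k)}\|_4^4+2p^3\sum_i\|Y^{(k)}e_i\|^4+p^2\sum_{i,j}(Y^{(k)}_{ij})^4\le\|pY^{(k)}\|_4^4+3\sigma_k^2\|pY^{(k)}\|_F^2 .
\]
Hence $\sum_k\sigma_k^{-2}\alpha_k^4\le Cp^2\cE$. For any non-negative sequence $(\beta_k)$ and integer $j$, Young's convolution inequality gives
\begin{equation}\label{eq:young}
\sum_l\sigma_l^{-2}\Big(\sum_{k\le l+j}\beta_k\Big)^4\le C4^j\sum_k\sigma_k^{-2}\beta_k^4 .
\end{equation}
Since $|f_l'(\lambda)|\le C\sigma_l^{-2}|\lambda|^3$, we have
\[
|\tr f_l(X+X')-\tr f_l(X)|\le C\sigma_l^{-2}(\|X\|_4+\|X'\|_4)^3\|X'\|_4 .
\]
Apply this to $X=(Y_l^0)_S$ and $X'=(Y_l^-)_S$. By H\"older's inequality and \eqref{eq:young}, the total cost of deleting $Y_l^-$ is at most $C(4^n)^{3/4}(4^{-7n})^{1/4}p^2\cE=C4^{-n}p^2\cE$.

Both deletions obey the same bounds for the term involving $\rho_Y$. To see this, apply the same two trace inequalities to $\sqrt p\,\mathcal G_t(Y)$ with the normalized trace $(p/t)\tr$, and use \eqref{eq:gauss}. The normalized rank has the same bound as above, and $\alpha_k^4$ is replaced by $2p^3\sum_i\|Y^{(k)}e_i\|^4$.

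\emph{Middle layers.} The matrix $Y_l^0/\sigma_{l+n}$ satisfies the hypotheses of Lemma~\ref{lem:one}. In these units, $f_l(\lambda)/\lambda^2$ is $C2^n$-Lipschitz and supported in $[-2,2]$. Thus
\[
\operatorname{err}(Y_l^0,f_l)\le C2^n\Big[(\sqrt\eta+\eta^{-C}\delta)\|pY_l^0\|_F^2+\eta^{-C}\|pY_l^0\|_F\,\sigma_{l+n}^{-1}\|pY_l^0\|_4^2\Big].
\]
We have $\sum_l\|pY_l^0\|_F^2\le9np^2\cE$. By \eqref{eq:young}, $\sum_l\sigma_{l+n}^{-2}\|pY_l^0\|_4^4\le C\delta^2p^2\cE$. Altogether,
\[
\operatorname{err}(Y,f)\le C\big(4^{-n}+n2^n(\sqrt\eta+\eta^{-C}\delta)\big)p^2\cE .
\]
Take $\eta=\delta^{c_1}$ for a small absolute constant $c_1$, and choose $n$ so that $2^n$ is comparable to $\delta^{-c_1/8}$.
\end{IEEEproof}

\subsection{The main results}

The next lemma separates two matrices whose product is small. The choice of projection is the usual one in quantum hypothesis testing.

\begin{Lemma}\label{lem:split}
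For symmetric $X,Y$ there is an orthogonal projection $\Pi$, with complement $\Pi^\perp$, such that
\[
\|X-\Pi X\Pi\|_F^2+\|Y-\Pi^\perp Y\Pi^\perp\|_F^2\le2\|XY\|_1 .
\]
\end{Lemma}

\begin{IEEEproof}
Let $\Pi$ project onto the positive eigenspace of $X^2-Y^2$. The Powers--St\o rmer inequality \cite{Pow70} states that $\|X^2-Y^2\|_1\ge\||X|-|Y|\|_F^2$. Therefore
\[
\|X\Pi^\perp\|_F^2+\|Y\Pi\|_F^2=\tfrac12\big(\tr X^2+\tr Y^2-\|X^2-Y^2\|_1\big)\le\tr|X||Y|\le\|XY\|_1 .
\]
Finally, $\|X-\Pi X\Pi\|_F^2\le2\|X\Pi^\perp\|_F^2$, and similarly for $Y$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:stable} and~\ref{thm:filter}]
Write $X\approx X'$ if $\E\|X-X'\|_F^2\le C\gamma^cp^2\cE$. Say that $X$ and $Y$ \emph{split} if $X\approx\Pi X\Pi$ and $Y\approx\Pi^\perp Y\Pi^\perp$ for some random projection $\Pi$. All matrices compared in this way have expected squared Frobenius norm at most $Cp^2\cE$.

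By \eqref{eq:b2} with $U=I$, the relation $\approx$ is preserved by $h$. By \eqref{eq:b1}, it changes $\E\tr f$ by at most $C\gamma^cp^2\cE$. Since $h(0)=f(0)=0$, both $h$ and $\E\tr f$ are additive on a pair that splits, up to such errors.

\emph{Step 1: consequences of stability.} Let $L=L_p$, with range projection $Q$. By Lemma~\ref{lem:min}(a),
\begin{equation}\label{eq:lev}
\sum_id_iQ_{ii}\le2\gamma p\cE .
\end{equation}
On a $p'$-dust position, Lemma~\ref{lem:min}(b) gives $L_{ij}^2\le Q_{ii}A_{ij}^2/p'$. Hence
\begin{equation}\label{eq:ldust}
\sum_{(i,j)\ p'\text{-dust}}L_{ij}^2\le2\gamma(p/p')\cE .
\end{equation}
Each row has at most $1/p'$ positions that are $p'$-dust. If a symmetric $X$ is supported on such positions and $\|Xe_i\|^2\le d_i$ for all $i$, then bounding absolute row sums gives
\begin{equation}\label{eq:sparse}
\|X_{\le s}\|\le\sqrt{s/p'} .
\end{equation}

Let $R$ be $A-L_{p/(2\gamma)}$ with its diagonal set to zero, and let $D'=D_{p/\gamma}$. By Lemma~\ref{lem:min}(b),(c) and \eqref{eq:sparse},
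\begin{equation}\label{eq:rop}
\|Re_i\|^2\le d_i,\qquad\|R_{\le s}\|+\|D'_{\le s}\|\le C\sqrt{\gamma s/p}.
\end{equation}
Stability and Lemma~\ref{lem:min}(d) give $\|D_p-D'\|_F^2\le\gamma\cE$ and $\|L-L_{p/(2\gamma)}\|_F^2\le4\gamma\cE$. Together with \eqref{eq:ldust}, this yields
\begin{equation}\label{eq:rzd}
\|R-Z_p-D'\|_F^2\le C\gamma\cE .
\end{equation}
Moreover $\sum_iL_{ii}^2\le2\gamma p\cE$. By \eqref{eq:b3},
\begin{equation}\label{eq:dec}
A_S\approx L_S+R_S,\qquad R_S\approx(Z_p)_S+D'_S,\qquad D'_S\approx(D_p)_S .
\end{equation}

\emph{Step 2: the graphon part.} Call $i$ bad if $Q_{ii}>p$. By \eqref{eq:lev}, $\sum_{i\text{ bad}}d_i\le2\gamma\cE$. Let $\Lambda$ be the coordinate projection onto the other nodes, and put
\[
U=p^{-1/2}P\Lambda Q,\qquad X=U(pL)U^\top=(\Lambda L\Lambda)_S .
\]
We have $\|h(pL)e_i\|^2\le p^2d_i$ and $h(pL)_{ii}^2\le p^2d_iQ_{ii}$. Hence \eqref{eq:b3} gives
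\begin{equation}\label{eq:uh}
Uh(pL)U^\top\approx p^{-1}[h(pL)]_S,\qquad\E\|Uh(pL)U^\top\|_F^2\le\tr h^2(pL)+2\gamma p^2\cE .
\end{equation}
In particular, $X\approx L_S$. Next,
\[
XU-U(pL)=p^{-1/2}P\Lambda L\Lambda(P-pI)Q-p^{1/2}P\Lambda L(I-\Lambda)Q .
\]
The expected squared Frobenius norm of the first term is at most $\sum_{i\text{ not bad}}L_{ii}^2Q_{ii}+p\sum_jd_jQ_{jj}\le4\gamma p^2\cE$. That of the second is at most $p^2\sum_{i\text{ bad}}d_i\le2\gamma p^2\cE$.

Let $h_1,h_2$ be $3$-Lipschitz functions vanishing at $0$. Apply \eqref{eq:b2} to $h_1$, and use $\E U^\top U=Q\Lambda Q$ and $|(h_1h_2)(pL)_{ii}|\le9p^2d_i$. We obtain
\begin{equation}\label{eq:h12}
\big|\E\tr\big[h_1(X)Uh_2(pL)U^\top\big]-\tr(h_1h_2)(pL)\big|\le C\sqrt\gamma\,p^2\cE .
\end{equation}
With $h_1=f(\lambda)/\lambda$ and $h_2=\lambda$, this says that $\E\tr f(X)$ is within $C\sqrt\gamma p^2\cE$ of $\tr f(pL)$.

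Now expand $\E\|h(X)-Uh(pL)U^\top\|_F^2$ into three terms. Use \eqref{eq:h12} with $(h_1,h_2)=(h^2/\lambda,\lambda)$ for the first, with $(h,h)$ for the second, and \eqref{eq:uh} for the third. The main terms cancel, so $h(X)\approx p^{-1}[h(pL)]_S$.

\emph{Step 3: $X$ and $R_S$ split.} Write $L=\sum_a\lambda_a\phi_a\phi_a^\top$ with orthonormal $\phi_a$ and $\lambda_a\ne0$. Put $\tau_k=\gamma^{1/4}2^k/\sqrt p$ and
\[
R_a=\sum_{k:\,\tau_k<|\lambda_a|}R^{(k)},\qquad M_k=\sum_{a:\,|\lambda_a|\le\tau_k}\lambda_a\Lambda\phi_a\phi_a^\top\Lambda .
\]
Then
\[
XR_S=\sum_a\lambda_aP\Lambda\phi_a\phi_a^\top\Lambda\,(R_a)_S+\sum_k(M_k)_S(R^{(k)})_S .
\]
Each $R_a$ has the form $R_{\le4^k}$ with $\tau_k<|\lambda_a|$, so $\|R_a\|\le C\gamma^{1/4}|\lambda_a|$ by \eqref{eq:rop}. Computing the mean and variance of each coordinate,
\[
\E\|(R_a)_S\Lambda\phi_a\|^2\le p^3\|R_a\|^2+p^2\sum_jd_j\phi_a(j)^2 .
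\]
Also $\E\|P\Lambda\phi_a\|^2\le p$. By Cauchy--Schwarz and \eqref{eq:lev}, the first sum has expected nuclear norm at most $C\gamma^{1/4}p^2\cE$.

For the second sum, fix $k$ and write $M=M_k$, $Y=R^{(k)}$ and $\tau=\tau_k$. Then $\|M\|\le\tau$, $\|Me_j\|^2\le\tau^2p$ and $|M_{ij}|\le\tau p$. Given $i,l\in S$, the entry $(M_SY_S)_{il}$ has mean $p(MY)_{il}+qM_{ii}Y_{il}$ and variance at most $p\sum_jM_{ij}^2Y_{jl}^2$. Summing separately over $i\ne l$ and $i=l$,
\begin{align*}
\E\|M_SY_S\|_F^2&\le2p^4\|MY\|_F^2+2p^2\sum_{i,l}M_{ii}^2Y_{il}^2+2p^3\sum_j\|Me_j\|^2\|Ye_j\|^2+p^2\sum_{j,l}M_{lj}^2Y_{jl}^2\\
&\le7p^4\tau^2\|Y\|_F^2 .
\end{align*}
Since $\E\rank Y_S\le2p|V_k|$, we get $\E\|M_SY_S\|_1\le C\gamma^{1/4}p^2(4^k|V_k|)^{1/2}\|R^{(k)}\|_F$. By Cauchy--Schwarz, the sum over $k$ is at most $C\gamma^{1/4}p^2\cE$. Lemma~\ref{lem:split} now shows that $X$ and $R_S$ split.

\emph{Step 4: the dust.} Each row of $D'$ has at most $\gamma/p$ nonzero entries. Given $i,j\in S$, the probability that $i$ or $j$ has a $D'$-neighbor in $S\setminus\{i,j\}$ is therefore at most $2\gamma$. Let $\Pi$ project onto the nodes covered by $D'_S$. As $Z_p$ and $D'$ have disjoint supports, this projection shows that $D'_S$ and $(Z_p)_S$ split.

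For the same reason, $D'_S\approx D''$, where $D''$ keeps only the isolated edges of $D'_S$. Furthermore, $\E\tr f(D'')$ is within $C\gamma p^2\cE$ of the dust term in \eqref{eq:law} for $D'$, and hence also of that for $D_p$.

\emph{Step 5: the noise.} Let $\kappa=\gamma^{1/8}$. Obtain $Y$ from $Z_p$ by setting to zero all $\kappa^2p$-dust positions, and all rows and columns with $Q_{ii}>\kappa^2p$. By stability, \eqref{eq:lev} and \eqref{eq:ldust},
\begin{equation}\label{eq:zy}
\|Z_p-Y\|_F^2\le C\gamma\kappa^{-2}\cE .
\end{equation}
By Lemma~\ref{lem:min}(b), $\|Ye_i\|^2\le d_i$ and $|Y_{ij}|\le2\kappa\sqrt{pd_{ij}}$.

The matrix $Y$ arises from $A-L$ by deleting the diagonal, deleting the $\kappa^2p$-dust positions, and passing to a principal submatrix. So Lemma~\ref{lem:min}(c) and \eqref{eq:sparse} give $\|pY^{(k)}\|\le C\sigma_k/\kappa$. Let $Y'=R-D'$. By \eqref{eq:rop}, \eqref{eq:rzd} and \eqref{eq:zy}, we have $\|pY'^{(k)}\|\le C\sqrt\gamma\,\sigma_k$ and $\|Y-Y'\|_F^2\le C\gamma\kappa^{-2}\cE$.

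For symmetric $B,B'$, treat the eigenvalues of $B$ exceeding $2\|B'\|$ in absolute value by the Hoffman--Wielandt inequality. This gives
\[
\|B\|_4^4\le4\|B'\|^2\|B\|_F^2+4\|B\|^2\|B-B'\|_F^2 .
\]
Applying it to the layers of $pY$ and $pY'$,
\[
\sum_k\sigma_k^{-2}\|pY^{(k)}\|_4^4\le C(\gamma+\gamma\kappa^{-4})p^2\cE\le C\sqrt\gamma\,p^2\cE .
\]
Lemma~\ref{lem:multi} thus applies with $\delta=C\gamma^{1/8}$. By \eqref{eq:zy}, \eqref{eq:b1} and \eqref{eq:cont}, $\operatorname{err}(Z_p,f)\le C\gamma^cp^2\cE$.

By \eqref{eq:dec} and Steps 3 and 4, both $h(A_S)$ and $\E\tr f(A_S)$ are, up to the allowed error, sums of the contributions of $X$, $(Z_p)_S$ and $(D_p)_S$. Steps 2, 4 and 5 identify these contributions, which proves both theorems.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix $\gamma\le1/2$ and put $K=2/\gamma$. Let $p_1,\dots,p_k$ be those of the numbers $\sup\{p:\Theta(p)\ge i\gamma\}$, for integers $1\le i\le K$, that lie in $(0,1)$. Then $\Theta$ varies by at most $\gamma$ on each interval $(p_{j+1},p_j)$. Hence any $p,p^*\in(Kp_{j+1},p_j/K)$ are $\gamma$-stable, and $\|D_p-D_{p^*}\|_F^2\le\gamma\cE$. By Lemma~\ref{lem:min}(d), $\|L_p-L_{p^*}\|_F^2\le4\gamma\cE$. Using \eqref{eq:ldust} at both rates, $\|Z_p-Z_{p^*}\|_F^2\le C\gamma\cE$. Theorem~\ref{thm:stable} and \eqref{eq:cont} bound the error by $C\gamma^cp^2\cE$. Choose $\gamma$ to be a sufficiently large fixed power of $\epsilon$.
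\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:lower}]
For $1\le j\le k$, take $n_j$ disjoint cliques of degree $8^j$, with $n_j8^j(8^j+1)=\cE/k$. Let $8^{-j}/2<p<8^{-j}$. By Example~\ref{eg:reg}, the cliques of degree at most $8^j$ are pure dust. On a clique of larger degree $d$, the matrix $pL_p$ has the single nonzero eigenvalue $pd>4$, and $Z_p$ has off-diagonal entries $1/(d+1)$. So $\rho_{Z_p}$ is supported in $[-1,1]$, and $\nu_p[L_p,Z_p,D_p]$ has no mass in $(1,4)$.

Fix $0\le f\in\cF$ supported in $(1,4)$ with $f(2)>0$. Each clique of degree $8^j$ leaves exactly a triangle with probability at least $c$. Hence $\int f\ud\mu_p\ge cn_j\ge cp^2\cE/k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:var}]
Let $X=A_{S\setminus\{i\}}$ and $Y=\partial_iA_S$. Row $i$ of $f'(X)$ vanishes, so $\tr f'(X)Y=0$. By \eqref{eq:b2},
\[
|\partial_i\tr f(A_S)|\le\int_0^1\big|\tr\big(f'(X+tY)-f'(X)\big)Y\big|\ud t\le\tfrac12\|Y\|_F^2=\tfrac12\partial_i\|A_S\|_F^2 .
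\]
Apply Efron--Stein. Since $\|A_S\|_F^2$ is a polynomial of degree two in the $\chi_i$, its Efron--Stein sum is at most twice its variance.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:gex}]
We may assume that the graphex is nonzero. First let $W$ and $\Upsilon$ be step functions of bounded support, and discard the cells whose core nodes are always isolated. Let $A$ be the adjacency matrix of $G_n$. By Poisson thinning, its sample at rate $p=T/n$ is distributed as $G_T$, up to isolated nodes. Put $L_{ij}=W(x_i,x_j)$ on the core nodes, let $D$ consist of the isolated edges, and let $Z$ be $A-L-D$ with its diagonal set to zero.

The following hold with probability tending to one as $n\to\infty$, with constants depending on the graphex. The energy $\cE$ has order $n^2$. All core degrees lie in $[an,n/a]$ for some $a>0$, so $r(L)=O(n)$. Since $\E\|A-L\|_4^4=O(n^3)$, we have $\|A-L\|\le n^{4/5}$. For $s<an$, the matrix $(A-L)_{\le s}$ contains only isolated edges. So Lemma~\ref{lem:rec} applies with $p_-=O(1/n)$ and $p_+=an^{-3/5}$. Also $D_{p'}=D$ for $1/(an)\le p'<1$.

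Fix $\gamma$, and then a large $T$. For large $n$, the rate $T/n$ is $\gamma$-stable and $\|L_p-L\|_F^2\le\gamma\cE$. By Theorem~\ref{thm:stable} and \eqref{eq:cont}, $\zeta(\mu_p,\nu_p[L,Z,D])=O(\gamma^cT^2)$. By the law of large numbers, the first and third terms of \eqref{eq:law} converge to those of \eqref{eq:gex} as $n\to\infty$. The second term is $T\int f(\sqrt T\lambda)\ud\rho^{(n)}$, where $\rho^{(n)}=n^{-1}\rho_{Z/\sqrt n}$.

Equation \eqref{eq:gq} is a finite system $-1/m=b+Bm$ with $\im b>0$ and $B$ entrywise non-negative, so it has a unique solution with $\im m>0$ \cite{Hel07}. Define $g=m(x_i)$ at a core node $x_i$, $g=\varphi(m(x_i)/n)$ at its leaves, and $g=-1/z$ elsewhere. This vector solves \eqref{eq:qve} for $Z/\sqrt n$ exactly outside the core. At the $O(n)$ core nodes the residual is uniformly $o(1)$, by Chernoff bounds. The rows of $Z/\sqrt n$ have bounded norms, so Lemma~\ref{lem:stab}, after rescaling, gives $\sum_i|g_i-m_i|=o(n)$.

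The Stieltjes transform of $\lambda^2\rho^{(n)}$ is $n^{-1}\sum_i(z+z^2m_i)$, and it thus converges in probability to the right side of \eqref{eq:gs}. These measures have uniformly bounded supports, and their masses tend to $\|W(1-W)\|_1+2\|\Upsilon\|_1$. They therefore converge weakly. For purely imaginary $z$ we have $|m|\le1/\eta$ and $\Upsilon|m|\le\eta$, so the right side of \eqref{eq:gs} is $O(\eta)$. The limit hence has no atom at zero, and it has the form $\lambda^2\rho$. Since $p^2\cE$ is bounded in $L^2$, we may average over $G_n$ and let $n\to\infty$. As $\gamma$ is arbitrary, \eqref{eq:gex} follows.

Now take two graphexes with the same $\iota$ and $\|W-W'\|_1+\|\Upsilon-\Upsilon'\|_1=\theta$. Using common core nodes and monotone couplings, their adjacency matrices at time $T$ satisfy $\E\|A-A'\|_F^2\le2\theta T^2$. Also $\|W-W'\|_2^2\le\theta$. By \eqref{eq:b1}, the left side and the first term of \eqref{eq:gex} change by $O(\sqrt\theta\,T^2)$. For two step graphexes, the same coupling gives $\E\|Z-Z'\|_F^2=O(\theta n^2)$, so $\zeta(\rho,\rho')=O(\sqrt\theta)$ by \eqref{eq:cont}.

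Finally, $\zeta$ is complete: it is the sum of the $L^1(0,\infty)$ distances between the convex functions $s\mapsto\int(\pm\lambda-s)_+\ud\rho$, and such functions form a closed set. The measures of step approximations therefore converge, and \eqref{eq:gex} passes to the limit.
\end{IEEEproof}

\end{document}
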